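\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{\LARGE \bf Finite-Time Stability Under Vanishing Noise: Continuous Controllers for Control-Affine Systems with Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Topology prevents continuous time-invariant feedback from stabilizing many controllable systems, and from steering every state around an obstacle. This paper shows that both obstructions disappear if one counts only the closed-loop solutions that arise as limits under vanishing noise. We consider locally Lipschitz control-affine systems with a compact convex input set and an open safe set. The goal is assumed to be locally reachable in small time with small inputs. We construct one continuous time-invariant feedback for which, from every state that can be steered safely to the goal, all vanishing-noise limits are safe, reach the goal in finite time and stay there. The goal is Lyapunov stable for these limits. On a given compact set, the feedback can meet any continuous deadline that exceeds the minimum time. The noise is of It\^o type, need not be known, and has to excite only the input directions. The controllability assumption is also shown to be necessary.
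\end{abstract}

\section{Introduction}
Finite-time stability (FTS) is attractive because a continuous controller can bring the state exactly to its goal. The scalar case was characterized in \cite{haimo}, and the Lyapunov theory was developed in \cite{bhat2000}. Continuous finite-time controllers exist for all controllable linear systems \cite{bhat2005}; see \cite{weng} for a recent design. In \cite{garg}, Garg and Panagou use the scalar law $\dot y=-k\sign(y)|y|^\alpha$ to design finite-time controllers for a unicycle, for a vehicle that avoids an obstacle by means of a barrier function, and for linear systems. Their obstacle avoidance proof sets aside the initial states near a ray behind the obstacle, and they leave general nonlinear systems for future work.

Both restrictions reflect real obstructions. A continuous time-invariant feedback that stabilizes the goal with unique solutions has a contractible region of attraction, and it can exist only if Brockett's condition holds \cite{brockett,zabczyk}. Existing designs therefore give something up. In \cite{clss}, the authors use discontinuous feedback with sample-and-hold solutions. Nearly minimal time is achieved by discontinuous feedback in \cite{ancona} and by hybrid feedback in \cite{prieur}. The finite-time controllers of \cite{coron95} depend on time. The designs in \cite{koditschek,xiao} exclude a null set of initial states, and the smooth feedbacks of \cite{kunisch} are nearly optimal in an $L^p$ sense. In \cite{elam}, the author injects designed noise, uniformly elliptic away from the goal, and obtains navigation through recurrence.

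Our starting point is a feature of the barrier controller in \cite{garg}: it is non-Lipschitz at the saddle point of the barrier function as well as at the goal. Such a point can be left in finite time, like the terminal repellers of \cite{zak}. For the reversed scalar law $\dot y=\sign(y)|y|^\alpha$, it is known that vanishing noise selects the solutions that leave at once \cite{bafico,trevisan}. Selection results for particular classes of singular fields in higher dimensions appear in \cite{pilipenko,delarue}. Those works analyze a given vector field. Here the field has to be designed, with few inputs, with drift, and with noise that may be degenerate.

We prove that this can be done for every control-affine system that is small-time locally null controllable with small inputs, under the standing assumptions of Section \ref{sec:over}. The feedback is continuous and time-invariant. For the solutions selected by vanishing noise, it gives safety and FTS on the largest possible domain, with no exceptional initial state. On a prescribed compact set it meets any continuous deadline above the minimum time (Theorem \ref{thm:main}). The time bound does not deteriorate as the noise tends to zero, and the failure probability decays faster than every power of the noise level. Local controllability is thus \emph{equivalent} to continuous finite-time stabilizability in this sense (Theorem \ref{thm:nec}). We also obtain a counterpart, with continuous feedback, of the main theorem of \cite{clss} (Theorem \ref{thm:asym}).

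Several tools are borrowed. Semiconcave control Lyapunov functions go back to \cite{rifford}, and minima of finitely many quadratics are used in \cite{ancona}. Our control law has constraints of the barrier type in \cite{ames}. Occupation times were applied to zero-noise limits in \cite{trevisan}. The new ingredients are the descent rate \eqref{eq:S}, its realization by a continuous feedback, and the averaging argument in Lemma \ref{lem:descent}.

Section \ref{sec:over} defines FTS under vanishing noise. Section \ref{sec:cond} gives a geometric condition and the control law. Section \ref{sec:obst} verifies the condition using barrier functions and proves the main result. Section \ref{sec:nec} treats necessity and asymptotic stability. Section \ref{sec:cases} contains case studies, and Section \ref{sec:concl} concludes.

\section{Overview of Finite-Time Stability Under Vanishing Noise}\label{sec:over}
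We study the system
\begin{align}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U.
\end{align}
Throughout, $f$ and $g$ are locally Lipschitz, $f(0)=0$, and $U\subset\R^m$ is compact and convex with $0$ in its interior. The goal is the origin. The safe set $\mathcal X$ is any open set containing the origin, and its complement represents the obstacles.

Let $T^*(x)$ be the infimum of the times in which a measurable input steers $x$ to $0$ inside $\mathcal X$, and let $\mathcal R=\{x\in\mathcal X: T^*(x)<\infty\}$. Our controllability assumption is:
\begin{itemize}
\item[(C)] For each $\rho\in(0,1]$, every point of some neighborhood of $0$ can be steered to $0$ in time less than $\rho$, with inputs in $\rho U$ and with $\|x(t)\|<\rho$.
\end{itemize}

Let $\mathcal D\subset\mathcal X$ be an open neighborhood of $0$, let $k:\mathcal D\to U$ be a feedback, and put $F=f+gk$. Take $\nu>0$ and a continuous function $\Lambda:\mathcal D\to[1,\infty)$. A \emph{$(\nu,\Lambda)$-solution from $x$} is a continuous adapted process $X$ with $X_0=x$, defined until it leaves every compact subset of $\mathcal D$, such that
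\begin{align}\label{eq:sde}
dX_t=F(X_t)\,dt+\nu\,(b_t\,dt+\sigma_t\,dZ_t).
\end{align}
Here $Z$ is a Brownian motion, and $b,\sigma$ are any progressively measurable processes with
\begin{equation}\label{eq:noise}
\begin{gathered}
\|b_t\|+\|\sigma_t\|\le\Lambda(X_t),\\
\Lambda(X_t)\,\sigma_t\sigma_t^T\succeq g(X_t)g(X_t)^T.
\end{gathered}
\end{equation}
Actuator noise, $\sigma_t=g(X_t)$, and additive noise, $\sigma_t=I$, are both covered. In these two cases, with $b=0$ and $k$ continuous, weak solutions exist \cite[Ch.~IV]{ikeda}. We never need their uniqueness.

A \emph{vanishing-noise sequence at $x\in\mathcal D$} is a sequence of $(\nu_j,\Lambda)$-solutions $X^j$ from points $x_j\to x$, with $\nu_j\to0$. A random continuous path $\xi:[0,\infty)\to\mathcal D$ is its limit if, for each $t$, the probability that $X^j$ is defined on $[0,t]$ tends to one and $X^j\to\xi$ in law in $C([0,t])$. We call such a limit a \emph{selected solution from $x$}. If $k$ is continuous, then $\xi$ is almost surely a classical solution of $\dot\xi=F(\xi)$. Indeed, the noise term in \eqref{eq:sde} tends to zero in probability as long as the state stays in a compact set.

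The following definition applies the requirements of \cite{bhat2000} to selected solutions.

\begin{definition}\label{def:fts}
The origin is \emph{FTS under vanishing noise} on $\mathcal D$ if:
\begin{enumerate}
\item \textit{Existence and safety}: every vanishing-noise sequence at a point of $\mathcal D$ has a subsequence that converges to a selected solution.
\item \textit{Finite-time convergence}: there is a continuous settling bound $T:\mathcal D\to[0,\infty)$ with $T(0)=0$ such that every selected solution from $x$ almost surely vanishes for all $t\ge T(x)$.
\item \textit{Lyapunov stability}: for each neighborhood of $0$, all selected solutions that start close enough to $0$ almost surely remain in it.
\end{enumerate}
\end{definition}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $B(z,r)$ for an open ball, and $B_r=B(0,r)$. The symbol $\lambda$ denotes a probability vector with finitely many nonzero entries. An unnumbered constant $C$ may change from line to line. We use the following inequality \cite[Ch.~IV]{revuz}. If $N$ is a continuous local martingale with $N_0=0$ and $\langle N\rangle_t\le v$, then
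\begin{align}\label{eq:exp}
\mathbb P\Big(\sup_{s\le t}|N_s|\ge y\Big)\le2\exp\big(-y^2/(2v)\big).
\end{align}

\section{A Condition for Finite-Time Stability}\label{sec:cond}
\subsection{Geometric Condition and Control Law}
Put $\Omega=\mathcal D\setminus\{0\}$. In this section, $f$ and $g$ need only be continuous on $\mathcal D$ and locally Lipschitz on $\Omega$. Consider a countable family of $C^2$ functions $\psi_i:\Omega\to\R$, and write $V=\min_i\psi_i$ and $d_i=\psi_i-V$. An index $i$ is \emph{active} at $x$ if $d_i(x)=0$. We require:
\begin{itemize}
\item[(G1)] Each compact subset of $\Omega$ has a neighborhood on which only finitely many of the $\psi_i$ are distinct.
\item[(G2)] For $a=0$ or $a=-\infty$, $V$ extends to a continuous map $\mathcal D\to[a,\infty)$ that has compact sublevel sets and equals $a$ exactly at the origin.
\item[(G3)] If $i$ is active at $x\in\Omega$, then some $u\in U$ satisfies $\nabla\psi_i(x)^T(f(x)+g(x)u)<-1$.
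\end{itemize}
Different active indices may call for incompatible inputs in (G3). This is where a continuous feedback can get stuck.

By (G1), (G3) and a partition of unity, there is a smooth $e:\Omega\to(0,\infty)$ such that the functions
\begin{align*}
\phi_i(x,u)=-\nabla\psi_i(x)^T(f(x)+g(x)u)-e(x)\|u\|^2
\end{align*}
satisfy $\max_{u\in U}\phi_i(x,u)>1$ whenever $i$ is active at $x$. Define
\begin{align*}
H(x,\lambda)&=\max_{u\in U}\sum_i\lambda_i\phi_i(x,u),\\
D(x,\lambda)&=\sum_i\lambda_id_i(x).
\end{align*}
For $\alpha\in(0,1)$ and a smooth gain $\Gamma:\Omega\to(0,\infty)$, we prescribe the descent rate
\begin{align}\label{eq:S}
S(x)=\min_\lambda\big\{H(x,\lambda)+\Gamma(x)D(x,\lambda)^\alpha\big\}.
\end{align}
Let $J(x,\mu,u)=\min_i\{\phi_i(x,u)+\mu d_i(x)\}$. The control law is $k(0)=0$ and, on $\Omega$,
\begin{equation}\label{eq:k}
\begin{gathered}
k(x)=\argmax_{u\in U}J(x,\mu_x,u),\\
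\text{where }\mu_x\ge0\text{ solves }\max_{u\in U}J(x,\mu_x,u)=S(x).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:crit}
Assume (G1)--(G3). Let $0<\alpha<1/3$, and let $\varepsilon:\mathcal D\to[0,\infty)$ be continuous and positive on $\Omega$. There is a gain $\Gamma$ for which \eqref{eq:k} is locally H\"older continuous on $\Omega$ with exponent $\alpha/2$ and has the following property.

For every $\Lambda$, compact $Q_0\subset\mathcal D$, real $c>a$ and $q\in(0,2-6\alpha)$, there is $\nu_0>0$ such that the following holds for $0<\nu\le\nu_0$. With probability at least $1-\exp(-\nu^{-q})$, any given $(\nu,\Lambda)$-solution from $x\in Q_0$ is defined for $0\le t\le\exp(\nu^{-q})$ and satisfies there
\begin{align}\label{eq:est}
V(X_t)\le\max\{V(x)+\varepsilon(x)-t,\;c\}.
\end{align}
\end{theorem}

The proof rests on four lemmas. When working on a nonempty compact set $Q\subset\Omega$, we keep only the finitely many distinct functions given by (G1), and we let $C_0$ bound all $|\phi_i|$ on $Q\times U$. Then $|H|\le C_0$ on $Q$. Taking $\lambda$ concentrated on an active index shows that $|S|\le C_0$ as well, whatever the gain.

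\begin{lemma}\label{lem:k}
For every gain, the law \eqref{eq:k} is well defined and locally H\"older on $\Omega$ with exponent $\alpha/2$. Moreover,
\begin{align}\label{eq:active}
\phi_i(x,k(x))\ge S(x)\quad\text{for all $i$ active at $x$}.
\end{align}
\end{lemma}
\begin{proof}
By the minimax theorem,
\begin{align*}
P(x,\mu):=\max_uJ(x,\mu,u)=\min_\lambda\{H(x,\lambda)+\mu D(x,\lambda)\}.
\end{align*}
This is continuous in $\mu$, and $P(x,0)\le S(x)$. For large $\mu$, only active indices contribute to $J$. Then $P(x,\mu)$ is the minimum of $H(x,\lambda)$ over those $\lambda$ with $D(x,\lambda)=0$, which is at least $S(x)$. Hence $\mu_x$ exists.

The function $J+e\|u\|^2$ is concave in $u$, so $J$ has a unique maximizer. If $\mu<\mu'$ both give the value $S(x)$, the maximizer for $\mu$ is also a maximizer for $\mu'$. Thus $k(x)$ does not depend on the choice of $\mu_x$. Inequality \eqref{eq:active} follows from the definition of $J$. Strong concavity also gives, for all $u\in U$,
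\begin{align}\label{eq:strong}
e(x)\|u-k(x)\|^2\le S(x)-J(x,\mu_x,u).
\end{align}

Now take $x,y$ in a compact $Q\subset\Omega$ with $0<r=\|x-y\|\le1$, and put $\mu=\min\{\mu_x,\mu_y,r^{\alpha-1}\}$. The functions $\phi_i,d_i,\Gamma$ are Lipschitz on $Q$, so
\begin{gather*}
|S(x)-S(y)|\le Cr^\alpha,\\
|J(x,\mu,u)-J(y,\mu,u)|\le C(1+\mu)r\le Cr^\alpha.
\end{gather*}
We claim that $P(x,\mu)\ge S(x)-Cr^\alpha$. If $\mu$ equals $\mu_x$ or $\mu_y$, this follows from the two bounds above. If $\mu=r^{\alpha-1}$, it follows from Young's inequality $\Gamma D^\alpha\le r^{\alpha-1}D+Cr^\alpha$.

Let $u$ maximize $J(x,\mu,\cdot)$. For both $z=x$ and $z=y$, we get
\begin{align*}
J(z,\mu_z,u)\ge J(z,\mu,u)\ge S(z)-Cr^\alpha.
\end{align*}
By \eqref{eq:strong}, both $k(x)$ and $k(y)$ lie within $Cr^{\alpha/2}$ of $u$.
\end{proof}

Call a point \emph{$(\delta,\kappa)$-tied} if some pair $i,j$ satisfies there
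\begin{align}\label{eq:tie}
|\psi_i-\psi_j|\le\delta,\qquad\|g^T\nabla(\psi_i-\psi_j)\|\ge\kappa.
\end{align}
The next lemma says that the only harmful ties are those that the inputs can break. This is why noise in the input directions is enough.

\begin{lemma}\label{lem:tie}
For each compact $Q\subset\Omega$ there are $\kappa,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. If $x\in Q$ is not $(\delta,\kappa)$-tied and $D(x,\lambda)\le\kappa\delta$, then $H(x,\lambda)\ge1+\kappa$.
\end{lemma}
\begin{proof}
By compactness there are $\beta,\delta_0>0$ such that $\max_u\phi_i(x,u)\ge1+3\beta$ whenever $x\in Q$ and $d_i(x)\le\delta_0$. In particular, $1+3\beta\le C_0$. Choose $\kappa>0$ with $\kappa\diam U\le\beta$ and $2C_0\kappa\le\beta$.

Let $j$ be active at $x$, and let $u_0$ maximize $\phi_j(x,\cdot)$. If $d_i(x)\le\delta$, then $\phi_i-\phi_j$ is affine in $u$ with gradient of norm less than $\kappa$. Hence
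\begin{align*}
\phi_i(x,u_0)\ge\max_u\phi_i(x,u)-\kappa\diam U\ge1+2\beta.
\end{align*}
The indices with $d_i(x)>\delta$ have total weight at most $D(x,\lambda)/\delta\le\kappa$. Evaluating at $u_0$ gives $H(x,\lambda)\ge1+2\beta-2C_0\kappa\ge1+\kappa$.
\end{proof}

For the next two lemmas, fix $\Lambda,Q_0,c,q$ as in Theorem \ref{thm:crit}, and a real number $M>\max\{c,\max_{Q_0}(V+\varepsilon)\}$. Choose $\gamma$ and $h$ with
\begin{align}\label{eq:h}
2\alpha<\gamma,\qquad q<2-3\gamma,\qquad h=\nu^\gamma.
\end{align}
Note that $\gamma<2/3$. Let $X$ be a $(\nu,\Lambda)$-solution from a point of $Q_0$. Let $\zeta$ be the smaller of $\exp(\nu^{-q})$ and the first time at which $V(X_t)=M$. Up to time $\zeta$, the process lies in the compact set $\{V\le M\}$, so $F(X_t)$, $b_t$ and $\sigma_t$ are bounded. The phrase ``for small $\nu$'' refers to a threshold that does not depend on the solution or on its initial state.

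\begin{lemma}\label{lem:noise}
Let $Q\subset\Omega$ be compact, with $\kappa$ as in Lemma \ref{lem:tie}. There is $c_0>0$ such that, for small $\nu$ and $\delta=c_0\nu^2$, the following event $\mathcal E_Q$ has probability at least $1-\exp(-2\nu^{-q})$.

On every interval $[s,t]\subset[0,\zeta]$ during which $X$ stays in $Q$, with $E=h(t-s)+2h^2$:
\begin{itemize}
\item[(a)] $\|X_t-X_s-\int_s^tF\,dr\|\le E$;
\item[(b)] $|\psi_i(X_t)-\psi_i(X_s)-\int_s^t\nabla\psi_i^TF\,dr|\le E$ for all $i$;
\item[(c)] $V(X_t)-V(X_s)\le\int_s^t\max_{i\text{ active}}\nabla\psi_i^TF\,dr+E$;
\item[(d)] if $t-s\ge4h$, then $X_r$ is not $(\delta,\kappa)$-tied for at least a quarter of the times $r\in[s,t]$.
\end{itemize}
All integrands are evaluated at $X_r$.
\end{lemma}
\begin{proof}
Modify the finitely many $\psi_i$ outside a neighborhood of $Q$ so that they are $C^2$ on $\R^n$, and stop all processes at $\zeta$. It suffices to prove the claims for the modified functions and their minimum, on all of $[0,\zeta]$.

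By It\^o's formula, the remainders in (a) and (b) are increments of It\^o processes whose drift and diffusion coefficients are bounded by $C\nu$. For (c), apply It\^o's formula to the concave function $z\mapsto-l^{-1}\log\sum_i\exp(-lz_i)$ at $z_i=\psi_i(X)$, and drop the nonpositive second-order term. As $l\to\infty$, its gradient converges boundedly to the uniform weights $\pi_i$ on the minimizing indices. Dominated convergence for stochastic integrals gives
\begin{align*}
\min_i\psi_i(X_t)-\min_i\psi_i(X_s)\le\sum_i\int_s^t\pi_i(X_r)\,d\psi_i(X_r).
\end{align*}
By continuity, this holds almost surely for all $s\le t$ at once. So the remainder in (c) is bounded above by the increment of one more process of the same kind.

Divide time into windows $[jh,(j+1)h]$. Over one window, the drift of each remainder contributes at most $C\nu h=o(h^2)$. By \eqref{eq:exp}, all remainders oscillate by at most $h^2$ on the window, except with probability $C\exp(-h^3/(C\nu^2))$. An interval $[s,t]$ is covered by at most $(t-s)/h+2$ windows. So (a)--(c) hold if no window is exceptional.

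For (d), let $Y=\psi_i(X)-\psi_j(X)$. Take a convex $C^2$ function $\Upsilon$ with $|\Upsilon'|\le2\delta$ and with $\Upsilon''=1$ on $[-\delta,\delta]$. On a nonexceptional window $[s,s+h]\subset[0,\zeta]$, the process $Y$ changes by at most $Ch$, and its drift is bounded by $C$. It\^o's formula gives
\begin{align*}
\frac12\int_s^{s+h}&\Upsilon''(Y)\,d\langle Y\rangle\\
&=\Upsilon(Y_{s+h})-\Upsilon(Y_s)-\int_s^{s+h}\Upsilon'(Y)\,dY\\
&\le C\delta h,
\end{align*}
provided that the martingale part of the last integral is at most $\delta h$ in absolute value. Its quadratic variation is at most $C\delta^2\nu^2h$. By \eqref{eq:exp}, the proviso fails with probability at most $2\exp(-h/(C\nu^2))$.

By \eqref{eq:noise}, $d\langle Y\rangle\ge C^{-1}\nu^2\kappa^2\,dt$ whenever the pair $i,j$ satisfies \eqref{eq:tie}. This pair is therefore tied for a time at most $C\delta h/\nu^2=Cc_0h$, where $C$ does not depend on $c_0$. Choose $c_0$ so that the sum over all pairs is at most $h/2$. At least half of any interval of length $4h$ or more consists of whole windows, and (d) follows.

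There are at most $1+\exp(\nu^{-q})/h$ windows. Each one fails with probability at most $C\exp(-\nu^{3\gamma-2}/C)$. Since $q<2-3\gamma$, a union bound completes the proof.
\end{proof}

The next lemma is the main step. It shows that, after a short delay, the average descent rate is at least one.

\begin{lemma}\label{lem:descent}
For each compact $Q\subset\Omega$ and $\eta\in(0,1]$, there is a number $\Gamma_0(Q,\eta)$, independent of $\Lambda,Q_0,c,q$, with the following property. Suppose that $\Gamma\ge\Gamma_0$ on $Q$, that $\nu$ is small, and that $\mathcal E_Q$ occurs. If $X$ stays in $Q$ during $[t_1-2\eta,t_1]\subset[0,\zeta]$, then
\begin{align}\label{eq:step}
V(X_{t_1})\le V(X_{t_1-\eta})-\eta+3h.
\end{align}
\end{lemma}
\begin{proof}
The argument is pathwise. Relabel time so that the interval is $[0,2\eta]$, and assume $4h\le\eta/2$. Call $(t,\tau)$ \emph{admissible} if $4h\le\tau\le\eta/2$ and $\tau\le t\le2\eta$. On the interval $[t-\tau,t]$ we then have $E\le\tau^2$.

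\textit{Step 1: past descent opens a gap.} For every $\lambda$ and every active $j$, the definition of $H$ and \eqref{eq:active} give
\begin{align*}
\sum_i\lambda_i\nabla\psi_i^TF&\ge-H(\cdot,\lambda)-e\|k\|^2,\\
\nabla\psi_j^TF&\le-S-e\|k\|^2.
\end{align*}
Combine these with (b), (c) and $D(X_{t-\tau},\lambda)\ge0$. For admissible $(t,\tau)$ we obtain
\begin{align*}
D(X_t,\lambda)\ge\int_{t-\tau}^t\big(S(X_r)-H(X_r,\lambda)\big)\,dr-2\tau^2.
\end{align*}
Let $v$ bound $\|f+gu\|$ on $Q\times U$, and let $L$ be a common Lipschitz constant of the $\phi_i(\cdot,u)$ on $Q$. By (a), $\|X_r-X_t\|\le(v+1)\tau$ for $r\in[t-\tau,t]$. With $C_1=L(v+1)+2$, it follows that
\begin{align}\label{eq:key}
H(X_t,\lambda)+\frac{D(X_t,\lambda)}\tau\ge\frac1\tau\int_{t-\tau}^tS(X_r)\,dr-C_1\tau.
\end{align}

\textit{Step 2: a comparison rate.} Let $p$ be the continuous function that equals $-C_0-1$ on $[0,\eta/2]$, equals $1$ on $[\eta,2\eta]$, and is affine in between. Its Lipschitz constant is $A=2(C_0+2)/\eta$. Set
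\begin{align*}
C_2=C_1+A,\qquad\Gamma_0=\max\{C_2+2,\;2C_0(2/\eta)^{2\alpha}\}.
\end{align*}
These constants depend neither on the gain nor on the noise. Put $z(t)=S(X_t)-p(t)$. We claim that
\begin{align}\label{eq:claim}
\int_{t-\tau}^tz(r)\,dr>0\quad\text{for all admissible }(t,\tau).
\end{align}
Suppose not. By compactness, there is a failing pair $(t_*,\tau_*)$ with $t_*$ minimal.

\textit{Step 3: pointwise bounds before $t_*$.} For $t\le\eta/2$ we have $z(t)\ge1$. Now let $\eta/2<t<t_*$. Let $\lambda$ attain the minimum in \eqref{eq:S} at $X_t$, and abbreviate $D=D(X_t,\lambda)$ and $H=H(X_t,\lambda)$. Since $\Gamma D^\alpha=S-H\le2C_0$, we have $\sqrt D\le\eta/2$. Hence $(t,\tau)$ is admissible for $\tau=\max\{4h,\sqrt D\}$.

By the minimality of $t_*$, the average of $S$ in \eqref{eq:key} is at least $p(t)-A\tau$. Therefore
\begin{align}
z(t)&=H+\Gamma D^\alpha-p(t)\ge\Gamma D^\alpha-\frac D\tau-C_2\tau\nonumber\\
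&\ge\Gamma D^\alpha-(C_2+1)\sqrt D-4C_2h\nonumber\\
&\ge D^\alpha-4C_2h,\label{eq:z}
\end{align}
where we used $\sqrt D\le D^\alpha$. In particular, $z\ge-4C_2h$ on $[0,t_*)$.

Suppose in addition that $X_t$ is not $(\delta,\kappa)$-tied. If $D\le\kappa\delta$, then Lemma \ref{lem:tie} gives $z(t)\ge H-1\ge\kappa$. Otherwise, \eqref{eq:z} gives
\begin{align*}
z(t)\ge(\kappa c_0)^\alpha\nu^{2\alpha}-4C_2h.
\end{align*}
By \eqref{eq:h}, $h=o(\nu^{2\alpha})$. So for small $\nu$ we have $z(t)\ge16C_2h$ at every time $t<t_*$ at which $X_t$ is not tied.

\textit{Step 4: conclusion.} By (d), such times fill at least a quarter of $[t_*-\tau_*,t_*]$. Thus
\begin{align*}
\int_{t_*-\tau_*}^{t_*}z\,dr\ge\frac{\tau_*}4\,16C_2h-\frac{3\tau_*}4\,4C_2h>0.
\end{align*}
This contradiction proves \eqref{eq:claim}. Applying \eqref{eq:claim} to the two halves of $[\eta,2\eta]$ gives $\int_\eta^{2\eta}S(X_r)\,dr\ge\eta$. Now (c), \eqref{eq:active} and $h\eta+2h^2\le3h$ yield \eqref{eq:step}.
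\end{proof}

With these lemmas we can prove Theorem \ref{thm:crit}.

\begin{proof}
Cover $\Omega$ by balls $B(y_j,r_j)$ such that the closed balls $Q_j=\bar B(y_j,2r_j)$ lie in $\Omega$ and form a locally finite family there. Let $v_j$ bound $\|f+gu\|$ on $Q_j\times U$. Let $L_j$ be a Lipschitz constant of $V$ on $Q_j$, and let $\varepsilon_j=\min_{Q_j}\varepsilon$. Choose $\eta_j\in(0,1]$ with
\begin{equation}\label{eq:eta}
\begin{gathered}
2(v_j+1)\eta_j<r_j,\\
2(v_j+1)L_j\eta_j+2\eta_j\le\varepsilon_j/2.
\end{gathered}
\end{equation}
Take any smooth $\Gamma$ with $\Gamma\ge\Gamma_0(Q_j,\eta_j)$ on each $Q_j$. This fixes the feedback, and Lemma \ref{lem:k} gives its regularity.

Now fix $\Lambda,Q_0,c,q$, with $M,h,\zeta$ as above. Only finitely many $Q_j$ meet the compact set $\{c\le V\le M\}\subset\Omega$. Let $\bar\eta$ and $\bar\varepsilon$ be the smallest $\eta_j$ and $\varepsilon_j$ among these. For small $\nu$ we have $h\le\bar\eta/8$, and the corresponding events $\mathcal E_{Q_j}$ all occur with probability at least $1-\exp(-\nu^{-q})$. Assume that they do.

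Let $t\le\zeta$ with $V(X_t)>c$, and pick $j$ with $X_t\in B(y_j,r_j)$. By (a), the path moves at most $2(v_j+1)\eta_j$ in time $2\eta_j$ while it is in $Q_j$. By \eqref{eq:eta}, it therefore lies in $Q_j$ throughout $[\max\{0,t-2\eta_j\},t]$. There are two cases.

If $t\le2\eta_j$, then $x\in Q_j$, and \eqref{eq:eta} gives
\begin{align*}
V(X_t)+t\le V(x)+\varepsilon_j/2\le V(x)+\varepsilon(x)-\bar\varepsilon/2.
\end{align*}
If $t>2\eta_j$, then Lemma \ref{lem:descent} with $s=t-\eta_j$ gives
\begin{gather*}
V(X_t)+t\le V(X_s)+s+3h,\\
V(X_s)\ge V(X_t)+\bar\eta/2.
\end{gather*}
In the second case $c<V(X_s)\le M$, so we can repeat the argument at time $s$. The first case is reached after at most $n_*=2(M-c)/\bar\eta$ repetitions. For small $\nu$ we have $3hn_*\le\bar\varepsilon/2$, and hence $V(X_t)+t\le V(x)+\varepsilon(x)$.

This proves \eqref{eq:est} on $[0,\zeta]$. In particular $V(X_\zeta)<M$, so $\zeta=\exp(\nu^{-q})$.
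\end{proof}

\subsection{Example: A Single Tie}
Let $\dot y=u$ with $U=[-2,2]$, where $y=0$ marks a tie away from the goal. Take $\psi_\pm=\mathrm{const}\mp y$, a constant $e<1/4$ and a constant gain. With $\omega=\lambda_+-\lambda_-$ and $y>0$, we have $D=(1-\omega)y$ and $H=\max_u(\omega u-eu^2)$. The latter is nonnegative and vanishes only at $\omega=0$. Hence $S=\Gamma y^\alpha(1+o(1))$ as $y\to0^+$. The law \eqref{eq:k} gives $k-ek^2=S$, and by symmetry
\begin{align*}
k(y)=\Gamma\sign(y)|y|^\alpha(1+o(1)).
\end{align*}
Near this tie, the controller is the scalar finite-time law of \cite{garg} run backward in time.

\section{Finite-Time Obstacle Avoidance Using Barrier Functions}\label{sec:obst}
We return to system \eqref{eq:sys} and state the main result.

\begin{theorem}\label{thm:main}
Assume (C). Let $K\subset\mathcal R$ be compact, let $\theta:K\to\R$ be continuous with $\theta>T^*$ on $K$, and let $0<\alpha<1/3$. Then $\mathcal R$ is open, and there is a continuous feedback $k:\mathcal R\to U$ with $k(0)=0$, locally H\"older with exponent $\alpha/2$ away from the origin, such that:
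\begin{itemize}
\item[(i)] The origin is FTS under vanishing noise on all of $\mathcal R$, with a settling bound $T$ that satisfies $T<\theta$ on $K$.
\item[(ii)] There is a continuous positive definite $V$ on $\mathcal R$, with compact sublevel sets, for which the following holds. Given $\Lambda$, a compact $Q_0\subset\mathcal R$, $c>0$ and $q\in(0,2-6\alpha)$, there is $\nu_0>0$ such that every $(\nu,\Lambda)$-solution from $x\in Q_0$ with $0<\nu\le\nu_0$ satisfies
\begin{align*}
X_t\in\mathcal R,\qquad V(X_t)\le\max\{T(x)-t,\;c\}
\end{align*}
for all $t\le\exp(\nu^{-q})$, with probability at least $1-\exp(-\nu^{-q})$.
\end{itemize}
\end{theorem}

If $T^*$ is continuous on $K$, one may take $\theta$ to be $T^*$ plus any positive constant. The feedback depends neither on $\nu$ nor on $\Lambda$. For the proof, we first enclose one trajectory in a tube made of barrier functions.

\begin{lemma}\label{lem:tube}
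Let $G\subset\R^n$ be open, let $U'\subset U$ be compact and convex, and let $r>0$. Suppose that an input with values in $U'$ steers $x_0$ into $B_r$, inside $G$, in time less than $T'$. Then there are finitely many continuous functions $\psi_i:\R^n\to[0,\infty]$, smooth where finite, whose minimum $w$ satisfies:
\begin{itemize}
\item[(a)] $w(x_0)<T'$, and $\{w<\infty\}$ has compact closure in $G$;
\item[(b)] if $x\notin B_r$ and $\psi_i(x)=w(x)<\infty$, then some $u\in U'$ gives $\nabla\psi_i(x)^T(f(x)+g(x)u)<-1$.
\end{itemize}
\end{lemma}
\begin{proof}
After mollifying the input, we may assume that it is a continuous map $u:[0,t_0]\to U'$ with $t_0<T'$. Its trajectory $y$ is then $C^1$, lies in $G$ and ends in $B_r$. Choose $r'>0$ such that the closed $r'$-neighborhood of the trajectory lies in $G$ and $\bar B(y(t_0),r')\subset B_r$. Let $L$ be a Lipschitz constant of $f+gu$ on this neighborhood, uniformly in $u\in U'$. Pick $\beta>1$ with $\beta t_0<T'$, and pick $A$ with $A\exp(-2Lt_0)r'^2>T'+1$. Define
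\begin{align*}
\Phi(s,x)=\beta(t_0-s)+A\exp(-2Ls)\|x-y(s)\|^2.
\end{align*}

Suppose that $x\notin B_r$ and that $s$ minimizes $\Phi(\cdot,x)$ over $[0,t_0]$, with value at most $T'+1$. Then $\|x-y(s)\|<r'$, so $s<t_0$ and $\partial_s\Phi(s,x)\ge0$. With $p=\nabla_x\Phi(s,x)$, the last inequality reads
\begin{align*}
p^T\dot y(s)+L\|p\|\,\|x-y(s)\|\le-\beta.
\end{align*}
It follows that $p^T(f(x)+g(x)u(s))\le-\beta$.

Now restrict $s$ to a finite grid $\{s_i\}\subset[0,t_0]$ containing $0$. If the grid is fine enough, the same conclusion holds for minimizers over the grid, with ``$<-1$'' in place of ``$\le-\beta$''. Otherwise, counterexamples $(s,x)$ for finer and finer grids would have a limit point that contradicts the previous paragraph.

Finally, let $\chi:[0,\infty)\to[0,\infty]$ be continuous, equal to the identity on $[0,T']$, smooth with $\chi'\ge1$ on $[0,T'+1)$, and infinite from $T'+1$ on. The functions $\psi_i=\chi\circ\Phi(s_i,\cdot)$ satisfy (a) and (b).
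\end{proof}

We now join such tubes to prove Theorem \ref{thm:main}.

\begin{proof}
If an input steers $x$ safely to $0$, it steers all nearby points safely to points near $0$. By (C), these need only a short additional time. Hence $\mathcal R$ is open and $T^*$ is upper semicontinuous. Choose $\rho_0\in(0,1]$ with $B_{\rho_0}\subset\mathcal R$ and $T^*+\rho_0<\theta$ on $K$. Put $\rho_\ell=2^{-\ell}\rho_0$ and $c_\ell=\rho_\ell$. Choose radii $r_1>r_2>\cdots$ with $0<r_\ell<\rho_\ell$ such that all points of $\bar B_{r_\ell}$ can be steered as in (C) with $\rho=\rho_\ell$.

\textit{Step 1: the family.} For $\ell\ge1$, apply Lemma \ref{lem:tube} at each point of $\bar B_{r_\ell}$, with $G=B_{\rho_\ell}$, $U'=\rho_\ell U$, $r=r_{\ell+1}$ and $T'=\rho_\ell$. Finitely many of the sets $\{w<\rho_\ell\}$ cover $\bar B_{r_\ell}$. Add $c_\ell$ to the functions of these tubes, and call the results the functions of stage $\ell$.

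Stage $0$ uses $G=\mathcal R$, $U'=U$ and $r=r_1$. This is allowed because safe trajectories that reach $0$ lie in $\mathcal R$. First apply the lemma at each $x\in K$ with $T'=\theta(x)-c_0$. Keep finitely many tubes whose sets $\{w+c_0<\theta\}$ cover $K$, and add $c_0$ to their functions. Next take countably many tubes whose sets $\{w<\infty\}$ cover $\mathcal R$, and add $c_0+j$ to the functions of the $j$-th one.

Let $V$ be the infimum of all these functions on $\mathcal D=\mathcal R$. Then $V<\theta$ on $K$. For each $\ell\ge0$,
\begin{equation}\label{eq:stages}
\begin{gathered}
\text{every function of stage at most $\ell$ is $\ge c_\ell$,}\\
V<c_\ell\text{ on }\bar B_{r_{\ell+1}}.
\end{gathered}
\end{equation}

\textit{Step 2: condition (G2).} On a compact subset of $\Omega$, only finitely many of the functions take values below any given bound. So $V$ is locally a finite minimum on $\Omega$, and it is continuous and positive there. By \eqref{eq:stages}, $V(0)=0$ and $V$ is continuous at $0$. A sublevel set of $V$ is the union of $\{0\}$, finitely many compact subsets of $\mathcal R$ from stage $0$, and one compact subset of each $B_{\rho_\ell}$. It is therefore compact.

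\textit{Step 3: condition (G3).} Let $\varrho(x)$ be the continuous function of $\|x\|$ that equals $1$ for $\|x\|\ge r_1$, equals $\rho_\ell$ at $\|x\|=r_{\ell+1}$ for $\ell\ge1$, is affine in between, and vanishes at $0$. By \eqref{eq:stages}, a function of stage $\ell$ can be active only outside $\bar B_{r_{\ell+1}}$. There its input set $U'$ lies in $\varrho(x)U$. An active function is also minimal within its own tube. So Lemma \ref{lem:tube}(b) gives (G3) with $\tilde g=\varrho g$ in place of $g$.

\textit{Step 4: condition (G1).} Take a smooth $\bar V>V$ on $\Omega$. Take a smooth nondecreasing $\omega$ with $\omega(s)=s$ for $s\le0$ and $\omega(s)=1$ for $2\le s\le\infty$. Replace each $\psi_i$ by $\bar V+\omega(\psi_i-\bar V)$. The new functions are finite and smooth on $\Omega$. Their minimum, active indices and active gradients are unchanged. Near any compact subset of $\Omega$, all but finitely many of them equal $\bar V+1$.

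\textit{Step 5: the feedback.} Choose $\epsilon>0$ such that $T=(1+\epsilon)V$ satisfies $T<\theta$ on $K$. Apply Theorem \ref{thm:crit} to $(f,\tilde g)$ with $\varepsilon=\epsilon V$, obtaining $\tilde k$, and put $k=\varrho\tilde k$. This feedback takes values in $U$ and has the stated regularity. It is continuous at $0$ because $\tilde k$ is bounded. Since $\varrho\le1$, condition \eqref{eq:noise} for $g$ implies it for $\tilde g$. Thus \eqref{eq:est} gives (ii).

\textit{Step 6: the limit.} Take a vanishing-noise sequence at $x\in\mathcal R$. By (ii), on each bounded time interval it stays in the compact set $\{V\le T(x)+1\}$ with probability tending to one. On this set $F$ is bounded, and the noise term tends to zero uniformly in probability. So the sequence is tight, and a subsequence converges to a selected solution. Since $c>0$ in (ii) is arbitrary, every selected solution from $x$ satisfies almost surely
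\begin{align*}
V(\xi(t))\le\max\{T(x)-t,\;0\}\quad\text{for all }t\ge0.
\end{align*}
This gives finite-time convergence. It also gives Lyapunov stability, because $T$ is continuous at $0$ and the compact sets $\{V\le c\}$ shrink to $\{0\}$ as $c\downarrow0$.
\end{proof}

\section{Necessity and Asymptotic Stability}\label{sec:nec}
\subsection{Necessary Conditions}
The next result shows that the hypothesis and the domain in Theorem \ref{thm:main} cannot be improved, and that no settling bound lies below $T^*$. It also shows that, in the presence of either obstruction, the feedback has to be non-Lipschitz away from the goal.

\begin{theorem}\label{thm:nec}
Condition (C) holds if and only if some continuous feedback $k:\mathcal D\to U$ with $k(0)=0$ makes the origin FTS under vanishing noise on some open neighborhood $\mathcal D\subset\mathcal X$ of $0$. For any such feedback:
\begin{itemize}
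\item[(i)] $\mathcal D\subset\mathcal R$ and $T\ge T^*$ on $\mathcal D$.
\item[(ii)] If $k$ is locally Lipschitz on $\mathcal D\setminus\{0\}$, then $\mathcal D$ is contractible and Brockett's condition holds, i.e., $\{f(x)+g(x)u:x\in\mathcal D,\ u\in U\}$ is a neighborhood of $0$.
\end{itemize}
\end{theorem}
\begin{proof}
One implication is Theorem \ref{thm:main}. Conversely, let $k$ be such a feedback. Vanishing-noise sequences exist, so there is a selected solution from each $x\in\mathcal D$. Almost every realization of it is a safe trajectory of \eqref{eq:sys} that reaches $0$ by time $T(x)$. This proves (i). Given $\rho$, if $x$ is close enough to $0$, then $T(x)<\rho$ and the trajectory stays where $\|\xi\|<\rho$ and $k(\xi)\in\rho U$. This proves (C).

In case (ii), the classical solution from $x\ne0$ is unique until it reaches $0$. Up to that time it agrees with the selected solutions. A classical solution that left the origin would carry points arbitrarily close to $0$ to a fixed nonzero point, contrary to Lyapunov stability. So solutions are unique in forward time and define a continuous semiflow $\varphi$. The map $(s,x)\mapsto\varphi(sT(x),x)$, $s\in[0,1]$, contracts $\mathcal D$. Finally, a continuous vector field with unique forward solutions and an asymptotically stable equilibrium maps each neighborhood of that equilibrium onto a neighborhood of $0$ \cite{brockett,zabczyk}.
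\end{proof}

There is no conflict with the classical obstructions. The closed loop of Theorem \ref{thm:main} may have classical solutions that get stuck or hit an obstacle, but such solutions are not selected. Likewise, its probability bound holds for each initial state separately, although with uniform constants.

\subsection{Asymptotically Controllable Systems}
Let (A) be condition (C) with arrival in time less than $\rho$ replaced by convergence to $0$ as $t\to\infty$. Let $\mathcal R_\infty$ be the set of states that can be steered asymptotically to $0$ inside $\mathcal X$. Call the origin \emph{asymptotically stable under vanishing noise} if items 1 and 3 of Definition \ref{def:fts} hold and all selected solutions tend to $0$ almost surely.

\begin{theorem}\label{thm:asym}
Condition (A) holds if and only if some continuous feedback $k:\mathcal D\to U$ with $k(0)=0$ makes the origin asymptotically stable under vanishing noise on some open neighborhood $\mathcal D\subset\mathcal X$ of $0$. In that case one can take $\mathcal D=\mathcal R_\infty$.
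\end{theorem}
\begin{proof}
Necessity of (A) follows as in Theorem \ref{thm:nec}. Under (A), the set $\mathcal R_\infty$ is open by continuous dependence on initial states. Repeat Step 1 of the proof of Theorem \ref{thm:main} with $\mathcal R_\infty$ in place of $\mathcal R$ and with $K$ empty. Lemma \ref{lem:tube} needs only arrival in a ball, so it applies at each point with some finite $T'$.

At stage $\ell\ge1$, keep finitely many tubes whose joint minimum $w_\ell$ is finite on $\bar B_{r_\ell}$. Use the offsets $c_0=0$ and
\begin{align*}
c_\ell=c_{\ell-1}-1-\max_{\bar B_{r_\ell}}w_\ell.
\end{align*}
Then \eqref{eq:stages} holds and $c_\ell\to-\infty$. Steps 2--4 now give (G1)--(G3) with $a=-\infty$. Apply Theorem \ref{thm:crit} with $\varepsilon\equiv1$ and put $k=\varrho\tilde k$. As in Step 6, every vanishing-noise sequence has a convergent subsequence, and every selected solution satisfies $V(\xi(t))\le V(x)+1-t$ almost surely. The sets $\{V\le c\}$ shrink to $\{0\}$ as $c\to-\infty$, which gives stability and convergence.
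\end{proof}

\section{Case Studies}\label{sec:cases}
We apply Theorem \ref{thm:main} to the three classes of systems considered in \cite{garg}. All conclusions refer to selected solutions.

\subsection{Single Integrator Among Obstacles}
Let $\dot x=u$ with $\|u\|\le1$, and let $\mathcal X$ be connected. Then (C) holds and $\mathcal R=\mathcal X$. The function $T^*$ is the path distance to the goal within $\mathcal X$, which is continuous. The vehicle reaches the goal safely and in finite time from every point, including those directly behind an obstacle. The number and shape of the obstacles are arbitrary. On a given compact set, the travel time exceeds the path distance by as little as desired.

\subsection{Unicycle and Other Driftless Systems}
Let $f=0$, let the columns of $g$ be smooth and bracket generating, and let $\mathcal X$ be connected. By the Rashevskii--Chow theorem \cite[Ch.~3]{coronbook}, any two points of a connected open set can be joined within that set. Since time can be rescaled, (C) holds; its small-time form is also given in \cite[Ch.~3]{coronbook}. Moreover, $\mathcal R=\mathcal X$ and $T^*$ is continuous. For the unicycle, one continuous time-invariant feedback thus parks both position and heading among obstacles, in nearly minimal time on a given compact set. This holds although the unicycle violates Brockett's condition near the goal.

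\subsection{Linear Controllable Systems}
Let $\dot x=Ax+Bu$ with $(A,B)$ controllable. On any fixed time interval, the minimum-energy input that steers $x$ to $0$ is linear in $x$, so (C) holds. Theorem \ref{thm:main} gives a bounded continuous finite-time controller on the whole set $\mathcal R$, for any closed set of obstacles that does not contain the goal.

\section{Conclusions and Future Work}\label{sec:concl}
For control-affine systems \eqref{eq:sys}, we showed that small-time local null controllability with small inputs is equivalent to finite-time stabilizability by continuous time-invariant feedback, when solutions are selected by vanishing noise. The feedback works on the whole safely controllable set and meets any continuous deadline above the minimum time on a given compact set. The fractional power that brings a scalar system to rest in finite time is used here to leave the points where a continuous controller hesitates.

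Several questions remain open. We do not know the best H\"older exponent: the construction gives every exponent below $1/6$, while exponent one is impossible in general. We have not bounded the number of barrier functions, which governs the cost of evaluating \eqref{eq:k}. It would also be useful to replace It\^o noise by the random errors of a sampled implementation.

\end{document}
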